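\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\arank}{\operatorname{arank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\LN}{\operatorname{LN}}
\newcommand{\Lab}{\mathsf{L}}
\newcommand{\Tr}{\mathsf{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Rank, Transport, and Optimal Depth:\\
How Far Layer Normalisation Is from Being Neutral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cirrincione (2026) states that layer normalisation preserves the affine
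rank of a token set, and assigns the creation of non-linear features to
the MLP. This paper determines how much neutrality can hold. It studies
\emph{stacks}: compositions of layer normalisations of width $d$, with
their usual gains and biases, and with no weight matrix, attention or
activation function between them.

Three results are proved. First, a layer raises the affine rank by at
most one, and almost every layer after the first raises it by exactly
one until it saturates.

Second, a stack with positive gains can map any $n$ distinct centred
tokens exactly onto any other $n$ distinct centred tokens. The optimal
depth is $(1+o(1))n$ for $n\le d$ and $(\frac12+o(1))n$ for
$1\ll d\ll n$. In the second regime the stack stores asymptotically one
real number per parameter.

Third, for almost every input of affine rank $r$, the depth needed to
prescribe $k\le\min(n,d-2)$ output coordinates is
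\[
  \Theta\bigl(k+\min\{(nk)^{1/3},\,nk/r^2\}+nk/d\bigr),
\]
with absolute constants. The value at $r=1$ is also the worst case over
all distinct centred tokens. Thus $O(n^{1/3}+n/d)$ layers fit $n$
arbitrary real labels. The construction of Ni et al.\ (2024) uses $O(n)$
layers, separated by free weight matrices, to fit class labels.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Dong et al.~\cite{dong} proved that pure self-attention drives all
tokens towards a common vector, and asked which other components resist
this. Cirrincione~\cite{cirr} proposes a division of labour. Residual
connections obstruct collapse, the MLP supplies non-linear features, and
layer normalisation (LN) does neither. The last claim rests on a
Rank-Neutrality Theorem, according to which LN leaves the affine rank of
the tokens unchanged.

Such a claim can be tested by deleting every other component. What
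remains is a post-normalisation Transformer whose attention and MLP
branches are zero. Each of its layers has only $2d$ parameters, and they
act coordinate by coordinate.

\paragraph{Three questions}
\textbf{(i)} By how much can one such layer change the affine rank?

\textbf{(ii)} Does any property of the token set, apart from
distinctness, survive many layers? If none does, at what depth is the
last constraint lost?

\textbf{(iii)} How many layers are needed to create $k$ prescribed
features, and how does the answer depend on the rank of the input?

\paragraph{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item \textbf{Rank-Increment Theorem} (\S\ref{sec:rank}): an exact
  formula for the affine rank after one layer, and its generic value at
  every depth.
\item \textbf{Label-Depth Theorem} (\S\ref{sec:labels}): the answer to
  the third question up to an absolute constant, jointly in $n$, $d$,
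  $k$ and the input rank.
\item \textbf{Transport Theorem} (\S\ref{sec:transport}), the main
  result: any distinct centred tokens can be moved to any others. The
  optimal depth is $n+O(n^{1/3})$ for $n\le d$, and $n/2+O(d+n/d)$ in
  general.
\end{enumerate}
All upper bounds use strictly positive gains and give exact equality.
All lower bounds allow arbitrary real gains.

\paragraph{Relationship with Cirrincione}
The zero-bias statement of~\cite{cirr} about matrix rank is correct. The
statement about affine rank fails under its own hypotheses
(Remark~\ref{rem:counter}), and Theorem~\ref{thm:rank} replaces it. The
Transport Theorem shows that neutrality cannot be recovered by choosing
a different invariant.

\section{Background}
\label{sec:background}

\paragraph{Notation}
Throughout, $n\ge2$, $d\ge3$, and $\epsilon>0$ is fixed. The rows of
$X\in\R^{n\times d}$ are the tokens $x_1,\dots,x_n$, and maps on $\R^d$
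act on matrices row by row. Let $P=I-\one\one^\top/d$, and let
$E=\one^\perp$ be the space of centred vectors. Put
\begin{gather*}
  \sigma(x)=\sqrt{|Px|^2/d+\epsilon},\qquad N(x)=Px/\sigma(x),\\
  \LN_{\gamma,\beta}(x)=\gamma\odot N(x)+\beta .
\end{gather*}
The map $N$ is injective on $E$. A \emph{stack} of depth $L\ge1$ is a
composition of $L$ maps $\LN_{\gamma,\beta}$. It is \emph{positive} if
all entries of all its gains $\gamma$ are positive.

The matrix $X$ is \emph{admissible} if $Px_1,\dots,Px_n$ are distinct.
No stack can distinguish two tokens with the same centred part. The
affine rank $\arank X=\rank[X\mid\one]-1$ is the dimension of the affine
hull of the tokens. The constant $C$ and all constants in $O(\cdot)$ and
$\Theta(\cdot)$ are absolute.

\paragraph{Cirrincione's setup}
The Rank-Neutrality Theorem assumes that no token is constant (H1), that
$\one$ is outside the row space of $X$ (H2), that no gain vanishes (H3),
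and that $\boldsymbol\sigma=(\sigma(x_i))_i$ is outside the column space
of $XP$ (H4). Its conclusion is $\arank\LN(X)=\arank X$.

\paragraph{The three questions at a glance}
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.7cm}|p{4.0cm}|p{5.4cm}|}
\hline
\textbf{Question} & \textbf{Cirrincione (2026)} & \textbf{This paper}\\
\hline
One layer & Affine rank unchanged & Increase of at most one, attained\\
Many layers & Rank-neutral at every step & Any target at depth $\Theta(n)$\\
New features & Require the MLP & Produced by LN alone, at optimal order of depth\\
\hline
\end{tabular}
\end{center}

\section{Related Work}
\label{sec:related}

\paragraph{LN as a non-linearity (Ni et al., 2024, 2025)}
The closest work is~\cite{ni24}. It shows that LN is non-linear, and
that a network alternating LN with free affine maps classifies any $n$
labelled points with width $3$ and $O(n)$ normalisations. It also
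reduces LN in dimension $d$ to radial normalisation in dimension $d-1$
by linear changes of coordinates. Lemma~\ref{lem:gates}(a) is a version
of that reduction without matrices. In~\cite{ni25}, one LN between two
affine maps is shown not to be universal, whereas many parallel ones
are. The present results remove the affine maps, fit real vectors
exactly, and come with matching lower bounds.

\paragraph{Tuning normalisation parameters (Giannou et al., 2023)}
Gains and biases suffice to make a frozen random ReLU network reproduce
a smaller network~\cite{giannou}. There the normalising statistics are
treated as constants. The frozen matrices mix the coordinates and the
ReLUs supply the non-linearity. In a stack, the statistics must do both.

\paragraph{LN together with attention (Wu et al., 2024)}
Self-attention with LN can have equilibria of any rank~\cite{wu}. That
result concerns the interaction of the two components, while a stack has
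no attention.

\paragraph{Universal interpolation}
Interpolation of arbitrary finite data is known for controlled
differential equations~\cite{clt} and has been studied for residual
self-attention~\cite{mb}. Those systems use other layers than the ones
available here.

\paragraph{Origins of the techniques}
Coordinates are used as registers as in~\cite{kl}, and monomials are
obtained from finite differences as in~\cite{leshno}. Polynomials are
evaluated by the baby-step giant-step method~\cite{ps} and Clenshaw's
recurrence~\cite{clenshaw}. Scratch space is restored by running a
circuit backwards~\cite{bennett}, and occupied registers are borrowed in
the spirit of catalytic computation~\cite{catalytic}. The lower bounds
are dimension counts.

\section{The Rank-Increment Theorem}
\label{sec:rank}

\begin{theorem}[Rank-Increment Theorem]
\label{thm:rank}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
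\item If no entry of $\gamma$ vanishes, then
  \[
    \arank\LN_{\gamma,\beta}(X)=\rank[XP\mid\boldsymbol\sigma]-1 .
  \]
  For every $\gamma$, $\arank\LN_{\gamma,\beta}(X)\le\arank X+1$.
\item Let $X$ be admissible and $r_1=\arank N(X)$. For almost every
  stack $F$ of depth $L$,
  \[
    \arank F(X)=\min\{r_1+L-1,\;n-1,\;d-1\}.
  \]
\end{enumerate}
\end{theorem}

\begin{remark}[On hypothesis H4]
\label{rem:counter}
Under H2--H4, part~(i) gives $\arank\LN(X)=\rank X$. This equals
$\arank X+1$ whenever the affine hull of the tokens misses the origin.
For example, let $a,b\in E$ be non-zero and orthogonal, and take the
tokens $a-b$, $a$, $a+b$, with $\gamma=\one$ and $\beta=0$. The outer
entries of $\boldsymbol\sigma$ are equal and exceed the middle one. So
H1--H4 hold, and the affine rank rises from $1$ to $2$.
\end{remark}

\begin{proof}
\textbf{Step 1 (one layer).}
We have $[N(X)\mid\one]=\diag(\boldsymbol\sigma)^{-1}[XP\mid\boldsymbol\sigma]$.
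The map $x\mapsto\gamma\odot x+\beta$ cannot increase affine rank, and
preserves it if no gain vanishes. Since $\rank(XP)\le\arank X+1$,
part~(i) follows.

\textbf{Step 2 (reduction to a witness).}
Let $Z$ have distinct rows $z_i\in E$ and affine rank $r$. By induction
and Fubini's theorem, it suffices to show that $N(\gamma\odot Z+\beta)$
has distinct rows and affine rank $\min\{r+1,n-1,d-1\}$ for almost every
$(\gamma,\beta)$. This value is an upper bound by~(i). The entries are
real-analytic in $(\gamma,\beta)$, so one witness for each property is
enough. The rows are distinct at $(\one,0)$. If $r=\min\{n-1,d-1\}$, a
small scalar gain is a witness for the rank, because
$N(\tau Z)/\tau\to Z/\sqrt\epsilon$ as $\tau\to0$.

\textbf{Step 3 (the unsaturated case).}
Let $r<\min\{n-1,d-1\}$ and $\gamma=\one$. For almost every $\beta\in E$
the affine hull of the $z_i+\beta$ misses the origin. Their matrix then
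has the same column space $V$ as $[Z\mid\one]$, and $\dim V=r+1<n$.
Choose $c\ne0$ orthogonal to $V$. By~(i) it remains to show that the
analytic function $\sum_ic_i\sigma(z_i+\beta)$ is not identically zero
on $E$.

Choose a unit vector $a\in E$ for which the $\langle z_i,a\rangle$ are
distinct. On the line $\beta=sa$,
\[
  \sigma(z_i+sa)=d^{-1/2}\sqrt{(s+\langle z_i,a\rangle)^2+h_i},
  \qquad h_i>0 .
\]
These functions of $s$ have distinct complex branch points. Continuation
around one of them changes the sign of one function only, so the
functions are linearly independent.
\end{proof}

\section{Computing with a Stack}
\label{sec:machine}

This section builds a small instruction set out of limits of stacks. The
depth stays fixed in each limit, and a fixed-point argument removes the
error at the end.

\subsection{Attainable configurations}

\begin{definition}[Attainability]
Fix $X$ and a compact subset $B$ of a Euclidean space. A
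\emph{configuration} is a continuous map $Z:B\to\R^{n\times d}$. It is
\emph{attainable at depth $L$} if, for every $\eta>0$, there are
positive stacks $F_y$ of one common depth at most $L$, with parameters
continuous in $y\in B$, such that $\|F_y(X)-Z(y)\|<\eta$ on $B$.

An operation \emph{costs} $c$ if it turns configurations attainable at
depth $L$ into configurations attainable at depth $L+c$.
\end{definition}

Below, $B$ will be a ball of targets. The coefficients of an operation
may depend continuously on $y$, but are the same for all tokens.

\begin{lemma}[Basic rules]
\label{lem:rules}
The configuration $N(X)$ is attainable at depth~$1$. A uniform limit of
configurations attainable at depth $L$ is attainable at depth $L$. The
map $x\mapsto\gamma\odot x+\beta$ with $\gamma\ge0$ costs $0$. For each
constant $\tau\ge0$, the map
\[
  R_\tau(x)=\frac{Px}{\sqrt{1+\tau|Px|^2}}
\]
costs $1$.
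\end{lemma}

\begin{proof}
The first two claims are immediate. For the third, absorb
$x\mapsto(\gamma+\eta\one)\odot x+\beta$ into the last layer and let
$\eta\to0$. For $\tau>0$ we have
$R_\tau(x)=(\sqrt\epsilon/\alpha)N(\alpha x)$ with
$\alpha=\sqrt{\tau d\epsilon}$, and this map is uniformly continuous on
bounded sets. The map $R_0=P$ is a limit.
\end{proof}

The following identity, for $\zeta\in E$ and $u>0$, is used repeatedly:
\begin{equation}
  R_\tau(\zeta/u)=\zeta\big/\sqrt{u^2+\tau|\zeta|^2}.
  \label{eq:hom}
\end{equation}

\begin{lemma}[Exactness]
\label{lem:exact}
Let $B$ be a closed ball of positive radius with centre $Y$, and let $Z$
be attainable at depth $L$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $B$ is a ball in $\R^{n\times k}$ and the first $k$ columns of
  $Z(y)$ are $y$, then a positive stack of depth at most $L$ outputs $Y$
  in its first $k$ columns.
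\item If $B$ is a ball in $E^n$ and $Z(y)P=y$, then a positive stack of
  depth at most $L+1$ maps $X$ to $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi(y)$ be the first $k$ columns of $F_y(X)$ in case~(i), and
$R_\tau(F_y(X))\in E^n$ in case~(ii). For $\tau>0$ the map
$R_\tau\circ F_y$ is a positive stack with one more layer. If $\eta$ and
$\tau$ are small, then $y\mapsto Y+y-\Psi(y)$ maps $B$ continuously into
itself. By Brouwer's theorem it has a fixed point, at which $\Psi(y)=Y$.
\end{proof}

\subsection{Registers and gates}

Put $m=d-1$ and identify $p\in\R^m$ with the token $(p,0)$. The entries
$p_1,\dots,p_m$ are the \emph{registers}. Translating a register,
scaling it by a positive number and clearing it all cost $0$.

Centring can be undone. Write $S=\sum_jp_j$ and
$\gamma_*=(1,\dots,1,d+1)$. The last entry of $Pp$ is $-S/d$, so
\begin{equation}
  P(\gamma_*\odot Pp)=(p,-S).
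  \label{eq:ballast}
\end{equation}
Clearing the last coordinate now shows that the linear map
$J:E\to\R^m$, $Pp\mapsto p$, costs $1$.

\begin{lemma}[Elementary operations]
\label{lem:gates}
Let $Q(p)=\sum_jc_jp_j^2$, and let $b\in\R^m$ satisfy $b_jc_j=0$ for all
$j$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item If $c\ge0$, then $p\mapsto p/\sqrt{1+Q(p)}$ costs $2$.
\item If register $h$ is positive, then $p\mapsto p/p_h$ costs $2$.
\item $p\mapsto p+Q(p)\,b$ costs $4$.
\item $p\mapsto p+\langle c,p\rangle\,b$ costs $8$.
\item For distinct $i,j,h$, the map $p\mapsto p+p_ip_je_h$ costs $24$.
\item Linear maps of $\R^m$ sufficiently close to the identity cost $O(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply $R_\tau$, the gain $\gamma_*$, and $R_{\tau/d}$. By
\eqref{eq:hom} and~\eqref{eq:ballast} the result is $(p,-S)/u$, where
\[
  u^2=1+\tau\Bigl(|p|^2-\frac{S^2}{d}\Bigr)+\frac\tau d\bigl(|p|^2+S^2\bigr)
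     =1+\tau\,\frac{d+1}{d}\,|p|^2 .
\]
Take $\tau=d/(d+1)$ and clear the last coordinate. This treats
$Q=|p|^2$. For general $c\ge0$, conjugate by $\diag(\sqrt{c_j+\eta})$
and let $\eta\to0$.

(b) This is the limit of $\alpha p/\sqrt{1+\alpha^2p_h^2}$ as
$\alpha\to\infty$.

(c) Translation along $b$ does not change $Q$. If $c\ge0$, then~(a) and
two translations give
\[
  \frac{p-2b/\tau}{\sqrt{1+\tau Q(p)}}+\frac{2b}{\tau}
  \;\longrightarrow\;p+Q(p)\,b\qquad(\tau\to0).
\]
In general, apply this to the positive and negative parts of $c$, with
$b$ and $-b$ respectively.

(d) Use (c) twice and $2\langle c,p\rangle=Q(p+\one)-Q(p)-Q(\one)$.

(e) Add $p_j$ to $p_i$, add $p_i^2/2$ to $p_h$, subtract $p_j$ from
$p_i$, and subtract $(p_i^2+p_j^2)/2$ from $p_h$.

(f) Gaussian elimination without pivoting factors the map into a
positive diagonal map and at most $2m$ maps of type~(d). The factors
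depend continuously on the map.
\end{proof}

Translations and operations of types (c)--(e) are called \emph{gates}.
The inverse of a gate is a gate. A register is an \emph{address} if, for
each $y$, it takes distinct values on the $n$ tokens.

\begin{lemma}[First address]
\label{lem:start}
Let $X$ be admissible and $h\le m$. A configuration with an address in
register $h$ and zeros elsewhere is attainable at depth $9$.
\end{lemma}

\begin{proof}
The rows of $N(X)$ are distinct and centred, so they remain distinct
when the last coordinate is cleared. Add a generic linear combination of
the other registers to register $h$, and then clear those registers.
\end{proof}

\subsection{Polynomials from finite differences}

For a sequence $(a_l)$ write
$\Delta^\nu a=\sum_{l=0}^\nu(-1)^{\nu-l}\binom\nu l a_l$.

\begin{lemma}[Finite differences]
\label{lem:diff}
Let $f$ and $g$ be smooth, let $z_{l+1}=z_l+\rho f(z_l,\rho)$, and put
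$a_l=g(z_l)$. Let $z(\lambda)$ solve $z'=f(z,0)$ with $z(0)=z_0$. As
$\rho\to0$, the quotient $\Delta^\nu a/(\nu!\rho^\nu)$ tends to the
Taylor coefficient of $\lambda^\nu$ in $g(z(\lambda))$, uniformly for
$z_0$ in compact sets.
\end{lemma}

\begin{proof}
For smooth $\phi(z,\rho)$ define
\[
  (\mathcal D\phi)(z,\rho)
  =\frac{\phi(z+\rho f,\rho)-\phi(z,\rho)}{\rho}
  =\int_0^1\nabla_z\phi(z+s\rho f,\rho)\cdot f\,ds ,
\]
where $f=f(z,\rho)$. The function $\mathcal D\phi$ is smooth. At
$\rho=0$ it is the derivative of $\phi(\cdot,0)$ along $f(\cdot,0)$.
Finally, $\Delta^\nu a/\rho^\nu=(\mathcal D^\nu g)(z_0,\rho)$.
\end{proof}

\begin{lemma}[Polynomial shear]
\label{lem:poly}
Let $f(t)=\sum_{\nu=0}^Kf_\nu t^\nu$, where $K\ge1$ and each
$f_\nu\in\R^m$ vanishes in position $h$. Then $p\mapsto p+f(p_h^2)$
costs $K+1$.
\end{lemma}

\begin{proof}
Let $b_0,\dots,b_K\in\R^m$ vanish in position $h$. Multiply every
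register except $h$ by $\eta$, and call the result $p^\eta$. Add the
biases $\eta Pb_0,\dots,\eta Pb_K$ in turn, applying $R_\tau$ between
consecutive ones, where $\tau=\rho/|Pe_h|^2$. By~\eqref{eq:hom} the
token becomes $\zeta_{K+1}/u_K$, where $u_0=1$ and
\[
  \zeta_l=P\Bigl(p^\eta+\eta\sum_{i<l}u_ib_i\Bigr),\qquad
  u_l^2=u_{l-1}^2+\tau|\zeta_l|^2 .
\]
Apply $J$, undo the scaling, and let $\eta\to0$. At cost $K+1$ this
gives
\[
  \Bigl(p+\sum_{l=0}^Ku_lb_l\Bigr)\Big/u_K,\qquad
  u_l=\sqrt{1+l\rho\,p_h^2}.
\]
Choose the $b_l$ so that, as a linear expression in $u_0,\dots,u_K$,
\[
  \sum_lu_lb_l=\sum_\nu\binom{1/2}{\nu}^{-1}
  \frac{\Delta^\nu u}{\nu!\,\rho^\nu}\,f_\nu .
\]
As $\rho\to0$, this tends to $f(p_h^2)$ by Lemma~\ref{lem:diff}, and
$u_K\to1$.
\end{proof}

\subsection{Loading prescribed values}

\begin{lemma}[Reversible evaluation]
\label{lem:clenshaw}
Take a register holding $v$, a set $\mathcal J$ of data registers, two
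scratch registers and an output register, all disjoint. Let $\phi$ be a
linear combination of the $v^lp_j^2$ with $0\le l<s$ and
$j\in\mathcal J$. There is a sequence of $O(s)$ gates that changes only
the output register, and adds $\phi$ to it if the scratch registers are
zero.
\end{lemma}

\begin{proof}
Put $\Phi_{-1}=0$, $\Phi_0=1$ and $\Phi_l=v\Phi_{l-1}+\Phi_{l-2}$. Since
$\Phi_l$ is monic of degree $l$ in $v$, we can write
$\phi=\sum_{l<s}\Phi_lQ_l$ with diagonal quadratic forms $Q_l$ in the
data registers. The recurrence
\[
  w_s=w_{s+1}=0,\qquad w_l=w_{l+2}+v\,w_{l+1}+Q_l
\]
gives $w_0=\phi$. Each step takes two gates, with $w_l$ replacing
$w_{l+2}$ in its scratch register. Add $w_0$ to the output, and then
apply the inverses of the earlier gates in reverse order.
\end{proof}

\begin{proposition}[Loading]
\label{prop:load}
Suppose that one register is an address, and let $\kappa=\min(n,k)$. Any
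$n\times k$ array of values, continuous in $y$, can be placed in $k$
other registers, leaving the remaining registers unchanged, at cost
\[
  \min\bigl\{n,\;C\bigl(\kappa+(n\kappa)^{1/3}+n\kappa/d\bigr)\bigr\}.
\]
\end{proposition}

\begin{proof}
Clear the $k$ registers, and translate the address $t$ temporarily so
that it is positive. The values are interpolated by polynomials of
degree less than $n$ in $t^2$, with coefficients continuous in $y$.
Lemma~\ref{lem:poly} therefore gives cost $n$. This proves the
proposition if $k\ge n$ or $d\le20k$. Otherwise put
\[
  q=\min\bigl\{\lceil(nk)^{1/3}\rceil,\lfloor\sqrt d/4\rfloor\bigr\}\ge1,
  \qquad s=\lceil n/q^2\rceil .
\]
Besides the address and the outputs there are $d-k-2\ge d/2\ge8q^2$
registers. Select $2q^2+2q+4\le8q^2$ of them as scratch.

\textbf{Step 1 (zero scratch).}
With $O(q)$ gates, compute $t^a$ and $t^{qb}$ for $0\le a,b\le q$. One
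gate of type~(d) adds a register to arbitrarily many others, with
arbitrary signs. So $2q$ further gates fill $2q^2$ data registers with
the values $t^a\pm t^{qb}$, $0\le a,b<q$. Since
\[
  (t^a+t^{qb})^2-(t^a-t^{qb})^2=4t^{a+qb},
\]
the span of their squares contains all polynomials of degree less than
$q^2$. Lemma~\ref{lem:clenshaw} with $v=t^{q^2}$ then adds any
polynomial in $t$ of degree less than $n$ to an output register. Do this
for the $k$ interpolating polynomials, and undo the initial $O(q)$
gates. The cost is $O(q+ks)=O(k+(nk)^{1/3}+nk/d)$.

\textbf{Step 2 (occupied scratch).}
The circuit of Step~1 restores the scratch registers whatever they
contain. Multiply them by $\eta$, run the circuit, and multiply them by
$1/\eta$. Only the outputs have changed. They are polynomials in $\eta$,
and they have the required values at $\eta=0$. Let $\eta\to0$.
\end{proof}

\section{The Label-Depth Theorem}
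\label{sec:labels}

\begin{definition}[Label depth]
For $1\le k\le d-2$, let $\Lab(X,k)$ be the least $L$ such that every
$Y\in\R^{n\times k}$ forms the first $k$ columns of $F(X)$ for some
stack $F$ of depth at most $L$. It is infinite if there is no such $L$.
\end{definition}

A matrix of affine rank at most $r$ has the form $X=[\one\mid\Xi]A$,
with $\Xi\in\R^{n\times r}$ and $A\in\R^{(r+1)\times d}$. The phrase
``almost every $X$ of affine rank $r$'' refers to Lebesgue measure on
the pairs $(\Xi,A)$.

\begin{theorem}[Label-Depth Theorem]
\label{thm:labels}
Let $1\le r\le\min(n-1,d)$, $\kappa=\min(n,k)$ and
\[
  \Lambda_r=\kappa+\min\Bigl\{(n\kappa)^{1/3},\frac{n\kappa}{r^2}\Bigr\}
            +\frac{n\kappa}{d}.
\]
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Every $X$ of affine rank at most $r$ has $\Lab(X,k)\ge\Lambda_r/29$.
\item Every admissible $X$ has $\Lab(X,k)\le\min\{n+9,\,C\Lambda_1\}$.
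\item Almost every $X$ of affine rank $r$ has $\Lab(X,k)\le C\Lambda_r$.
\end{enumerate}
Positive stacks achieve (ii) and (iii).
\end{theorem}

\begin{remark}[The price of rank collapse]
Take one label per token and $d\ge n$. For generic inputs the optimal
depth is $\Theta(n^{1/3})$ up to rank $n^{1/3}$. It then falls as
$n/r^2$, and it is bounded from rank $\sqrt n$ onwards.
\end{remark}

\begin{proof}
\textbf{Step 1 (three dimension counts).}
A smooth image of an open subset of $\R^W$ is null in
$\R^{n\times\kappa}$ if $W<n\kappa$. The first $\kappa$ output columns
of a stack of depth $L$ will be parametrised in three ways. Each count
increases with $L$, so each must be at least $n\kappa$ when
$L=\Lab(X,k)$.

First, the stack has $2dL$ parameters. Hence $n\kappa/d\le2L$.

Second, a layer scales rows and columns and adds two matrices of rank at
most one, which come from the mean and the bias. By induction the output
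is $\diag(a)X\diag(g)$ plus a matrix of rank at most $2L$. Its first
$\kappa$ columns are therefore described by $(2L+1)(n+\kappa)$ numbers.
Since $\kappa\le n$, this gives $\kappa\le4L+2\le6L$.

Third, let $\xi$ be the row of $\Xi$ belonging to a token, and put
$u_0=1$. We claim that after $l$ layers the token, written as a row, is
\[
  v_lA_l/u_l,\qquad v_l=(1,\xi,u_1,\dots,u_l),
\]
where $u_l>0$, $u_l^2$ is a quadratic form in $v_{l-1}$, and neither
this form nor the matrix $A_l$ depends on the token. The case $l=0$
holds with $A_0=A$. For the inductive step,
\[
  N(v_lA_l/u_l)=v_lA_lP/u_{l+1},\qquad
  u_{l+1}^2=|v_lA_lP|^2/d+\epsilon u_l^2 ,
\]
and $A_{l+1}$ is $A_lP\diag(\gamma)$ with the row $\beta$ appended. The
outputs are thus a smooth function of $L$ quadratic forms and $\kappa$
columns of $A_L$, on the open set where all radicands are positive. With
$w=\max(r,L)$ and $\kappa\le6L$,
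\[
  n\kappa\le L\binom{r+L+1}{2}+\kappa(r+L+1)
  \le3Lw^2+3\kappa w\le21Lw^2 .
\]
So the middle term of $\Lambda_r$ is at most $21L$. Adding the three
bounds proves~(i).

\textbf{Step 2 (every input).}
Let $B$ be a ball around $Y$. Create an address in register $m$ by
Lemma~\ref{lem:start}, load $y$ into registers $1,\dots,k$, and apply
Lemma~\ref{lem:exact}(i). This proves~(ii). It also proves~(iii) when
$k\ge n$ or $d\le20k$, since then $n=O(\Lambda_r)$.

\textbf{Step 3 (generic inputs).}
Let $k<n$ and $d>20k$. Put $D=\min\{r(r+1)/2,\lfloor d/2\rfloor\}$ and
$s=\lceil n/D\rceil$. Start from $N(X)$ with its last coordinate
cleared. Register $j$ then holds $p_j=\ell_j(\xi)/\sigma$, where
$\ell_j$ is affine and $\sigma$ is a positive analytic function of
$\xi$. The linear map $A\mapsto(\ell_1,\dots,\ell_m)$ is onto the space
of $m$-tuples of affine functions.

Clear the $k$ outputs and two scratch registers. Since $k+3+D\le m$, we
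can choose among the others a register $h$ and a set $\mathcal J$ of $D$
further registers. For almost every $A$, the set $\{\ell_h=0\}$ is a
hyperplane in $\R^r$. The polynomials of degree at most two on it form a
space of dimension $r(r+1)/2$, spanned by squares of affine functions.
So, for almost every $A$, the $\ell_j^2$ with $j\in\mathcal J$ are
linearly independent on this hyperplane.

For such $A$ the $sD\ge n$ functions $p_h^lp_j^2$ of $\xi$, with
$0\le l<s$ and $j\in\mathcal J$, are linearly independent. Indeed,
divide a non-trivial relation by the lowest power of $p_h$ that occurs,
and restrict to the hyperplane by continuity. The result is a
non-trivial relation among the $\ell_j^2$.

The evaluation determinant of any $n$ of these functions is therefore a
non-zero analytic function of $\Xi$. So for almost every $\Xi$ they
interpolate arbitrary values on the tokens, with coefficients linear in
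those values. Apply Lemma~\ref{lem:clenshaw} with $v=p_h$ once per
output, and then Lemma~\ref{lem:exact}(i). The depth is
$O(ks)=O(k+nk/r^2+nk/d)$. Such an $X$ is necessarily admissible, and the
better of this bound and~(ii) gives~(iii).
\end{proof}

\begin{remark}[Many labels]
\label{rem:many}
Take the tokens $x_i=ia$ with $0\ne a\in E$. They are still collinear
after one layer, so by Theorem~\ref{thm:rank} their affine rank after
$L$ layers is at most $L$. For $n-1\le k\le d-2$, the worst-case label
depth over admissible inputs thus lies between $n-1$ and $n+9$.
\end{remark}

\section{The Transport Theorem}
\label{sec:transport}

\subsection{Statement}

\begin{definition}[Transport depth]
Let $\Tr(n,d)$ be the least $L$ such that, for every admissible $X$ and
every $Y\in E^n$ with distinct rows, some stack of depth at most $L$
maps $X$ to $Y$.
\end{definition}

Some restriction on $Y$ is needed, because the image of a layer lies in
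a hyperplane.

\begin{theorem}[Transport Theorem]
\label{thm:transport}
For all $n\ge2$ and $d\ge3$,
\begin{align}
  \Tr(n,d)&\ge\max\Bigl\{\min(n,d)-1,\;\frac n2-\frac n{2d}\Bigr\},
  \label{eq:lower}\\
  \Tr(n,d)&\le n+C\bigl(n^{1/3}+n/d\bigr),\label{eq:upper1}\\
  \Tr(n,d)&\le \frac n2+C\bigl(d+n/d\bigr).\label{eq:upper2}
\end{align}
Positive stacks achieve both upper bounds. In particular,
$\Tr(n,d)/n\to1$ if $n\to\infty$ with $n\le d$, and
$\Tr(n,d)/n\to\frac12$ if $d\to\infty$ and $n/d\to\infty$.
\end{theorem}

\begin{remark}[Consequences for rank]
The targets $y_i=ia$, with $0\ne a\in E$, are allowed. A positive stack
can therefore collapse any admissible input exactly to matrix rank one.
It can equally produce any affine rank between $1$ and $\min(n,d)-1$.
\end{remark}

\subsection{Using gains and biases at the same time}

Lemma~\ref{lem:poly} stores data in the biases alone, and so uses half
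of the parameters. To reach depth $n/2$, the gains must store as much
again. In the next construction the same coordinates carry fixed
monomials, which the gains read, and a much smaller copy of the output,
which the biases write.

\begin{proposition}[Loading at half depth]
\label{prop:half}
Let $d\ge14$ and suppose that register $m$ is an address. Any values,
continuous in $y$, can be placed in registers $1,\dots,m-1$, leaving the
address unchanged, at cost $n/2+O(d+n/d)$.
\end{proposition}

\begin{proof}
Put
\[
  D=d-7,\qquad K=\Bigl\lceil\frac{n}{2D+1}\Bigr\rceil,\qquad
  L_0=K(D+1)=\frac n2+O(d+n/d).
\]
Registers $1,\dots,D$ are the \emph{work} registers and the next five
are \emph{auxiliary}. Since $n^{1/3}\le d+n/d$,
Proposition~\ref{prop:load} loads the auxiliary registers at cost
$O(d+n/d)$. They receive their final values in this way at the end. It
therefore suffices to fill the work registers.

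\textbf{Step 1 (preparation).}
Attach to token $i$ the number $t=i$, and put
\[
  z_j=\mu\,t^{K(D+j)/2}\quad(1\le j\le D),\qquad
  z_{D+1}=-\sum_{j\le D}z_j .
\]
Fix $\mu>0$ so small that $\sum_{j\le D+1}z_j^2<t$ for all tokens. For
each token choose $z_{D+2}=-z_{D+3}$ so that
$z=(z_1,\dots,z_{D+3},0,0,0,0)$ satisfies
\[
  z\in E,\qquad |z|^2=t .
\]
Load $z_{D+1}$, $z_{D+2}$, $z_{D+3}$, $1$ and $v=t^{K/4}$ into the
auxiliary registers. By Lemma~\ref{lem:poly}, polynomials of degree
$O(d)$ in $v^2=t^{K/2}$ can now be added to all work registers at total
cost $O(d)$. Clear the work registers and fill them with
$z_1,\dots,z_D$ in this way.

Call the last three registers, which hold $1$, $v$ and the address,
\emph{passive}. Multiply them by $\eta>0$. The token is now $z+\eta w$,
with $w$ supported on the passive registers.

\textbf{Step 2 (the main block).}
Let $G(\lambda)=\diag(g_1(\lambda),\dots,g_D(\lambda),0,\dots,0)$ have
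polynomial entries of degree at most $L_0$, and let $b_0,\dots,b_{L_0}$
be vectors supported on the work registers. They are chosen below,
continuously in $y$. Fix $\delta>0$ and take $\rho>0$ small. The gains
$\Gamma_l=I+\rho\delta G(l\rho)$, $0\le l<L_0$, are then positive, and
the operators on $E$ defined by
\[
  M_0=I,\qquad M_{l+1}=P\Gamma_lM_l
\]
are close to the identity.

Centre the token. For $l=0,\dots,L_0-1$, add the bias $\eta M_lPb_l$,
apply $\Gamma_l$, and apply $R_\rho$. Finally add
$\eta M_{L_0}Pb_{L_0}$. This costs $L_0+1$. By~\eqref{eq:hom}, the token
after $l$ rounds is $\zeta_l/u_l$, where $u_0=1$ and
\begin{equation}
  \zeta_l=M_lP\Bigl(z+\eta w+\eta\sum_{i<l}u_ib_i\Bigr),\qquad
  u_l^2=u_{l-1}^2+\rho|\zeta_l|^2 .
  \label{eq:block}
\end{equation}

\textbf{Step 3 (extraction).}
Apply $J$. The linear map $JM_{L_0}P$ of $\R^m$ is close to the
identity, so Lemma~\ref{lem:gates}(f) applies its inverse at cost
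$O(d)$. The registers then hold
\[
  \Bigl(z+\eta w+\eta\sum_{l=0}^{L_0}u_lb_l\Bigr)\Big/u_{L_0}.
\]
One passive register equals $\eta/u_{L_0}$. Divide by it, using
Lemma~\ref{lem:gates}(b), and multiply by $\eta$. This removes the
denominator. Multiply the passive registers by $1/\eta$. Subtract
$z_1,\dots,z_D$ from the work registers as in Step~1, and multiply those
registers by $1/\eta$. They now hold $\sum_lu_lb_l$, and the auxiliary
registers and the address are as loaded. This step costs $O(d)$.

Let $\eta\to0$. The same configuration is then attainable with the $u_l$
given by~\eqref{eq:block} at $\eta=0$, that is, by
\begin{equation}
  \zeta_0=z,\quad
  \zeta_{l+1}=\zeta_l+\rho\delta PG(l\rho)\zeta_l,\quad
  u_{l+1}^2=u_l^2+\rho|\zeta_{l+1}|^2 .
  \label{eq:euler}
\end{equation}

\textbf{Step 4 (the limit $\rho\to0$).}
Put $\nu_j=K(j+1)\le L_0$ for $1\le j\le D$. Given numbers $a_{j\nu}$,
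choose the $b_l$ so that work register $j$ holds
\[
  \frac{\Delta^{\nu_j}u}{\nu_j!\,\rho^{\nu_j}}
  +\delta\sum_{\nu<L_0}a_{j\nu}\frac{\Delta^\nu u}{\nu!\,\rho^\nu}.
\]
Apply Lemma~\ref{lem:diff} to~\eqref{eq:euler}, with state
$(l\rho,\zeta_l,u_l^2)$ and with the coefficients of $G$ as further,
constant, coordinates. In the limit, register $j$ holds
$U_{\nu_j}+\delta\sum_{\nu<L_0}a_{j\nu}U_\nu$. Here $U_\nu$ is the
Taylor coefficient of $\lambda^\nu$ in the function $u(\lambda)$ defined
by
\[
  \zeta'=\delta PG(\lambda)\zeta,\qquad (u^2)'=|\zeta|^2,\qquad
  \zeta(0)=z,\qquad u(0)=1 .
\]

\textbf{Step 5 (the limit $\delta\to0$).}
Each $U_\nu$ is a polynomial in $\delta$, $z$ and the coefficients of
$G$. The expansions below are meant coefficient by coefficient in
$\lambda$. Since $\zeta\in E$,
\[
  (u^2)''=2\delta\langle\zeta,G\zeta\rangle
         =2\delta\sum_{j\le D}g_j(\lambda)z_j^2+O(\delta^2).
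\]
Let $Q_{K+1},\dots,Q_{L_0}$ be arbitrary linear combinations of
$z_1^2,\dots,z_D^2$. Choose $G$ so that $\sum_jg_j(\lambda)z_j^2$ is the
second derivative of $\sum_\nu Q_\nu\lambda^\nu$. As $K+1\ge2$ and
$|z|^2=t$, it follows that
$u^2=1+\lambda t+2\delta\sum_\nu Q_\nu\lambda^\nu+O(\delta^2)$. Hence
\[
  u=(1+\lambda t)^{1/2}
    +\delta\,(1+\lambda t)^{-1/2}\sum_\nu Q_\nu\lambda^\nu+O(\delta^2).
\]
The term of order zero in register $j$ is
$\binom{1/2}{\nu_j}t^{\nu_j}$. It is a polynomial of degree $2j+2$ in
$v^2$, so all these terms can be subtracted at total cost $O(d)$.
Multiply the work registers by $1/\delta$ and let $\delta\to0$. Register
$j$ then holds
\begin{equation}
  \sum_{\nu<L_0}a_{j\nu}\binom{1/2}{\nu}t^\nu
  +\sum_{\nu=K+1}^{\nu_j}\binom{-1/2}{\nu_j-\nu}\,t^{\nu_j-\nu}\,Q_\nu .
  \label{eq:final}
\end{equation}

\textbf{Step 6 (interpolation).}
None of the binomial coefficients in~\eqref{eq:final} vanishes. The
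first sum is therefore an arbitrary polynomial of degree less than
$L_0=K(D+1)$.

Treat $j=1,\dots,D$ in order. The $K$ forms $Q_\nu$ with
$Kj<\nu\le K(j+1)$ do not occur in earlier registers. Since
$z_i^2=\mu^2t^{K(D+i)}$, they contribute an arbitrary combination of the
monomials
\[
  t^{K(D+i)+e},\qquad 1\le i\le D,\quad 0\le e<K .
\]
These exponents run from $L_0$ to $K(2D+1)-1$. So, whatever was chosen
earlier, any polynomial of degree less than $K(2D+1)$ can be added to
register $j$. Because $K(2D+1)\ge n$, the register can take arbitrary
values on the $n$ tokens.

The linear map from the $a_{j\nu}$ and the coefficients of the $Q_\nu$
to these values is thus onto. A linear right inverse makes all choices
continuous in $y$. The total cost is $L_0+O(d+n/d)$.
\end{proof}

\subsection{Proof of the Transport Theorem}

\begin{proof}
\textbf{Step 1 (lower bounds).}
For the input of Remark~\ref{rem:many}, a target of affine rank
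$\min(n,d)-1$ needs at least that many layers. Moreover, for any fixed
input, the centred output at depth $L$ is a smooth function of $2dL$
parameters. The targets form an open set of dimension $n(d-1)$, so
$2d\,\Tr(n,d)\ge n(d-1)$. This proves~\eqref{eq:lower}.

\textbf{Step 2 (choice of address).}
Let $B\subset E^n$ be a small closed ball around $Y$. The rows of $J(Y)$
are distinct. Let $\Sigma$ be the gate that adds a generic linear
combination of the other registers to register $m$. Register $m$ of
$\Sigma J(y)$ has distinct values at $y=Y$, and hence on all of $B$ if
the ball is small enough.

\textbf{Step 3 (construction).}
Create an address in register $1$ by Lemma~\ref{lem:start}. Use it to
load register $m$ with its values in $\Sigma J(y)$, at cost
$O(n^{1/3}+n/d)$. Register $m$ is now an address. Load the other
registers with their values in $\Sigma J(y)$. This costs $n$ by
Proposition~\ref{prop:load}, or $n/2+O(d+n/d)$ by
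Proposition~\ref{prop:half} if $d\ge14$.

Apply $\Sigma^{-1}$. The configuration $J(y)$ has centred part $y$, so
Lemma~\ref{lem:exact}(ii) gives a positive stack that maps $X$ exactly
to $Y$. This proves~\eqref{eq:upper1}, and also~\eqref{eq:upper2} for
$d\ge14$. For $d<14$, \eqref{eq:upper2} follows from~\eqref{eq:upper1}
after enlarging $C$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{What remains of neutrality}
A stack without biases never raises matrix rank, because each layer
multiplies its input on the left and on the right. With biases, affine
rank grows by at most one per layer. For $n\le d$ the Transport Theorem
shows that this speed limit determines the worst-case depth to leading
order.

\paragraph{The role of the MLP}
On a finite admissible token set, LN alone reproduces the normalised
output of any MLP sub-layer, provided those outputs are distinct. The
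MLP is therefore not necessary for creating non-linear features in this
sense. It does keep a quantitative advantage: one MLP can add many
directions, whereas one LN adds at most one.

\paragraph{Scope}
The results concern exact real arithmetic and algebraic rank, as does
the Rank-Neutrality Theorem. The constructions use very large and very
small parameters. No claim is made about numerical rank, finite
precision, or the parameters reached by training.

\section{Directions for further work}
\label{sec:open}

\paragraph{The remaining constants}
Theorem~\ref{thm:transport} gives $\Tr(n,d)=\Theta(n)$ for all $d\ge3$.
It leaves the leading constant open when $d$ is bounded, and when $n/d$
tends to a finite limit greater than one.

\paragraph{Bounded parameters}
If gains and biases are bounded, the optimal depth should also depend on
how well the tokens are separated. This dependence is not determined
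here.

\paragraph{Frozen branches}
It is natural to ask whether the same depths suffice when fixed non-zero
attention and MLP branches lie between the normalisations.

\section{Conclusion}
\label{sec:conclusion}

Layer normalisation generically adds one affine dimension per layer.
Without any other component it moves $n$ distinct centred tokens to any
$n$ distinct centred targets. The optimal depth is asymptotic to $n$ for
$n\le d$ and to $n/2$ for $1\ll d\ll n$. When only a few coordinates are
prescribed, far fewer layers can suffice, and their number is determined
up to an absolute constant for generic inputs of every rank.

\begin{thebibliography}{99}\small

\bibitem{bennett}
C.~H. Bennett. Logical reversibility of computation.
\emph{IBM J. Res. Dev.} 17 (1973), 525--532.

\bibitem{catalytic}
H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, F.~Speelman. Computing with
a full memory: catalytic space. \emph{STOC}, 2014.

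\bibitem{cirr}
G.~Cirrincione. Rank, head-channel non-identifiability, and symmetry
breaking: a precise analysis of representational collapse in
Transformers. arXiv:2604.23681, 2026.

\bibitem{clenshaw}
C.~W. Clenshaw. A note on the summation of Chebyshev series.
\emph{Math. Tables Aids Comput.} 9 (1955), 118--120.

\bibitem{clt}
C.~Cuchiero, M.~Larsson, J.~Teichmann. Deep neural networks, generic
universal interpolation, and controlled ODEs.
\emph{SIAM J. Math. Data Sci.} 2 (2020), 901--919.

\bibitem{dong}
Y.~Dong, J.-B. Cordonnier, A.~Loukas. Attention is not all you need:
pure attention loses rank doubly exponentially with depth.
\emph{ICML}, 2021.

\bibitem{giannou}
A.~Giannou, S.~Rajput, D.~Papailiopoulos. The expressive power of tuning
only the normalization layers. \emph{COLT}, 2023. arXiv:2302.07937.

\bibitem{kl}
P.~Kidger, T.~Lyons. Universal approximation with deep narrow networks.
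\emph{COLT}, 2020.

\bibitem{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, S.~Schocken. Multilayer feedforward
networks with a nonpolynomial activation function can approximate any
function. \emph{Neural Networks} 6 (1993), 861--867.

\bibitem{mb}
S.~Marcotte, J.~Bruna. Universal interpolation for deep residual
self-attention networks. arXiv:2610.01981, 2026.

\bibitem{ni24}
Y.~Ni, Y.~Guo, J.~Jia, L.~Huang. On the nonlinearity of layer
normalization. \emph{ICML}, 2024. arXiv:2406.01255.

\bibitem{ni25}
Y.~Ni, Y.~Guo, Y.~Liu, W.~Sun, J.~Luo, W.~Wu, L.~Huang. Parallel layer
normalization for universal approximation. arXiv:2505.13142, 2025.

\bibitem{ps}
M.~S. Paterson, L.~J. Stockmeyer. On the number of nonscalar
multiplications necessary to evaluate polynomials.
\emph{SIAM J. Comput.} 2 (1973), 60--66.

\bibitem{wu}
X.~Wu, A.~Ajorlou, Y.~Wang, S.~Jegelka, A.~Jadbabaie. On the role of
attention masks and LayerNorm in Transformers. \emph{NeurIPS}, 2024.

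\end{thebibliography}

\end{document}
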